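# On the Truncation of Optimal Controllers for Network LQR: Planar Networks versus Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network LQR, the optimal state feedback gain and the optimal disturbance response both decay with distance. This paper asks on which networks each of them can be truncated at a radius independent of the network size. We consider uniformly stabilizable problems with uniformly positive definite cost and couplings that decay exponentially in operator norm, such as bounded finite-range couplings. For the gain, we give a necessary and sufficient condition on the family of graphs. The condition holds for planar graphs and for every family that excludes a fixed minor, whatever the degrees and the volume growth. There the truncated gain is exponentially near-optimal in the radius. The condition fails for every family that carries ballistic stationary reversible random walks, including all bounded-degree expander families. On such families, truncation at arbitrarily large radii destabilizes some open-loop stable finite-range problems. In contrast, for open-loop stable problems the truncated disturbance response has near-optimal average cost on every graph.

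## I. Introduction

Controllers for large networks usually have to work with nearby measurements. A simple design is to solve the centralized linear quadratic regulator (LQR) problem and delete every block of the optimal gain $K$ that connects agents $\kappa$ or more hops apart. The justification is spatial decay of $K$, which was established for spatially invariant systems in [2] and later in more general settings [3], [4].

Zhang, Li and Li [1] study $N$-agent problems with spatially-exponential decaying (SED) matrices. They prove decay of the optimal disturbance response, and transfer it to $K$ by showing that the first coefficient of the response approximates $-K$. They then truncate $K$ at a radius of order $\mathrm{poly}\ln(N)\ln(1/\epsilon)$, and note that this is useful when the graph is not well connected. Radii independent of $N$ are known for finite-range problems on graphs of subexponential growth, for the gain [4] and recently for system responses [5]. That hypothesis already excludes binary trees.

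The two controllers in [1] obey the same decay estimates, and one is essentially a coefficient of the other. *Does it matter which of them is truncated, and what property of the network decides whether truncation works?*

A separate literature treats truncation as entrywise multiplication by a mask. Distance masks have polynomially growing multiplier norms on trees [6] and on bounded-degree hyperbolic graphs [7]. On expanders there are "ghost" operators, with large norm and vanishing entries; see [8]. Both ideas enter our answer.

**Contributions.** For the problems in Assumption 1, we prove the following.

- Truncating the gain is safe on a family of graphs if and only if a certain exponent of the family vanishes (Theorem 1).
- Every family that excludes a fixed minor is safe (Theorem 2). A radius $O(\ln(1/\epsilon))$ then gives relative cost error $\epsilon$, for all $N$.
- Every ballistic family is unsafe, even for stable, dynamically decoupled scalar agents (Theorem 3). For bounded degrees, safety therefore requires Yu's property A (Corollary 1).
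- For open-loop stable problems, the disturbance response can be truncated on every graph (Theorem 4).

Volume growth is thus not the deciding property. Binary trees and cubic graphs of large girth grow at the same rate, but only the former are safe.

The closest works are [4] and [5]. Their growth condition is sufficient, whereas ours is also necessary and covers many families of exponential growth. They allow semidefinite costs under detectability, which we do not treat. Our use of a space-time optimization problem follows [4]. The geometric proofs use results on sparse graphs [9], [10] and Carne's Chebyshev expansion [11].

**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the entrywise product. We write $J=\mathbf 1\mathbf 1^\top/N$. Positive constants $c,\beta$ may change between statements. Unless stated otherwise, they depend only on the parameters $\alpha,\gamma$ of Assumption 1.

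## II. Problem Settings and Preliminaries

The agents are the nodes of a finite connected graph $G$ with graph distance $\mathrm{dist}$. Each agent owns finitely many coordinates of the state and input, and $[X]_{ij}$ is the block of $X$ for agents $i,j$. The dynamics and stage cost are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \begin{bmatrix}x_t\\u_t\end{bmatrix}^{\!\top}\Omega\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad \Omega=\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix},$$
with independent $w_t\sim\mathcal N(0,I)$. Let $C(\cdot)$ be the long-run average expected cost of a controller. The optimal controller is $u_t=-Kx_t$, where $K=(R+B^\top PB)^{-1}(B^\top PA+S)$ and $P$ is the stabilizing Riccati solution. Its cost is $C(K)=\operatorname{tr}P$.

For stable $A$, a *disturbance response* $L=[L_1;\dots;L_H]$ is the controller $u_t=\sum_{k=1}^HL_kw_{t-k}$. As in [1], $L^{(H)}$ denotes the optimal one.

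The *truncation* $\Pi_\kappa X$ keeps the blocks with $\mathrm{dist}(i,j)<\kappa$ and sets the others to zero. It acts on a response coefficient by coefficient.

### A. Spatially decaying structure

A matrix has *range* $r$ if $[X]_{ij}=0$ whenever $\mathrm{dist}(i,j)>r$. For $\gamma>0$, define
$$|X|_\gamma=\inf\Big\{\sum_{r\ge0}e^{\gamma r}\|X_r\|:\ X=\sum_rX_r\ \text{(finite sum)},\ X_r\text{ of range }r\Big\}.$$
This norm dominates $\|X\|$, is submultiplicative, and is invariant under transposition.

**Assumption 1.** For some $\alpha\ge1$ and $\gamma>0$:

1. $|X|_\gamma\le\alpha$ for $X=A,B,Q,R,S$;
2. $\Omega\succeq I/\alpha$;
3. some gain $K_0$, possibly dense, satisfies $\|K_0\|\le\alpha$ and $\sum_{t\ge0}\|(A-BK_0)^t\|\le\alpha$.

We call such a problem *$(\alpha,\gamma)$-regular*. It is *stable $(\alpha,\gamma)$-regular* if one can take $K_0=0$.

**Remark 1 (Relation to SED).** We have $\|[X]_{ij}\|\le|X|_\gamma e^{-\gamma\,\mathrm{dist}(i,j)}$, so regular problems are SED in the sense of [1]. Conversely, suppose balls of radius $r$ have $O(e^{hr})$ nodes. Splitting a matrix by distance shows that SED with rate $\gamma'>h$ bounds $|X|_\gamma$ for $\gamma<\gamma'-h$. On every graph, condition 1 covers bounded finite-range matrices and their exponentials, and hence the sampled systems that motivate [1].

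Some restriction beyond entrywise decay is needed. On complete binary trees, $J$ is SED with rate $\frac12\ln2$. For $A=2J$, $B=Q=R=I$ and $S=0$, the gain is a fixed multiple of $J$. Its truncation at any fixed radius tends to zero as $N\to\infty$, so it does not stabilize.

**Definition 1.** A family $\mathcal G$ of graphs is *safe* if for every $(\alpha,\gamma)$ there is $\kappa_0$ such that $A-B\,\Pi_\kappa K$ is stable for all $\kappa\ge\kappa_0$ and all $(\alpha,\gamma)$-regular problems on graphs in $\mathcal G$.

### B. A Counter-example

Let $W$ be a symmetric matrix of range $1$ with $W\mathbf 1=\mathbf 1$ and all other eigenvalues in $[0,1-g]$, where $0<g\le1$. On an expander family of maximum degree $\Delta$, the matrix $I-\mathrm{Laplacian}/(2\Delta)$ qualifies with a fixed $g$. Put $\theta=1+g/2$, $Z=\theta W$, and
$$A=2Z-Z^2,\quad B=I-Z,\quad Q=I+Z-Z^2,\quad R=I,\quad S=0.\tag{1}$$

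**Proposition 1 (Appendix A).** *Problem (1) is stable $(\alpha,1)$-regular, with $\alpha$ depending only on $g$. Its optimal gain is*
$$K=Z-(1+\theta^{-1})J.$$
*If $\kappa\ge2$ and every ball of radius $\kappa-1$ has at most $gN/4$ nodes, then $A-B\,\Pi_\kappa K$ is unstable.*

Every deleted entry is smaller than $2/N$ in absolute value. Yet truncation destabilizes a stable plant until some agent sees a constant fraction of the network. Thus the truncation radius in [1] must in general grow at least like $\ln N$.

## III. Main Results

### A. A criterion for safe truncation

For a nonempty family $\mathcal G$, let $\Lambda(\kappa,r)\in[1,\infty]$ be the supremum of $\|\Pi_\kappa X\|$ over $G\in\mathcal G$ and real $N\times N$ matrices $X$ of range $r$ with $\|X\|\le1$. The *truncation exponent* of $\mathcal G$ is
$$\lambda(\mathcal G)=\limsup_{\kappa\to\infty}\ \sup_{r\ge\kappa}\frac{\ln\Lambda(\kappa,r)}{r}.$$

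**Theorem 1 (Appendix C).** *A family $\mathcal G$ is safe if and only if $\lambda(\mathcal G)=0$. In that case there is $\kappa_0=\kappa_0(\alpha,\gamma,\mathcal G)$ such that every $(\alpha,\gamma)$-regular problem on a graph in $\mathcal G$ satisfies*
$$\|K-\Pi_\kappa K\|\le ce^{-\beta\kappa},\qquad C(\Pi_\kappa K)\le(1+ce^{-2\beta\kappa})\,C(K)\qquad(\kappa\ge\kappa_0).\tag{2}$$

Since $\Lambda(\kappa,r)$ is at most the largest size of a ball of radius $\kappa-1$, subexponential growth implies $\lambda=0$. The next two theorems decide the criterion for large classes beyond this case.

### B. Planar and minor-free networks

**Theorem 2.** *Let $m\ge4$, and suppose $G$ does not contain the complete graph on $m$ nodes as a minor. Then, for all block matrices $X$ and all $\kappa\ge1$,*
$$\|\Pi_\kappa X\|\le c_m\,\kappa^{(m-1)(m+4)/2}\,\|X\|,$$
*where $c_m$ depends only on $m$. For planar graphs, the factor can be replaced by $O(\kappa^{13/2})$. Consequently these families are safe, and (2) holds with $\kappa_0$ depending only on $\alpha,\gamma,m$.*

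If $K'$ has range $\kappa-1$, then $K-\Pi_\kappa K=(K-K')-\Pi_\kappa(K-K')$. On these graphs, truncation therefore approximates $K$ in norm as well as any gain of the same range, up to a polynomial in $\kappa$.

### C. Networks with ballistic random walks

**Definition 2.** A family $\mathcal G$ is *ballistic* if there is $\sigma\in(0,1)$ with the following property. For infinitely many $n$, some $G\in\mathcal G$ carries a stationary reversible Markov chain $(i_t)$ on its nodes, moving at most one hop per step, such that
$$\Pr\big(\mathrm{dist}(i_0,i_n)\ge\sigma n\big)\ge\sigma.\tag{3}$$

**Theorem 3.** *For each $\sigma\in(0,1)$ there are $\alpha,c_\sigma>0$ such that the following holds. Suppose $G$ carries a chain as in (3), and let $\kappa=\lceil\sigma n\rceil$. Then there is a stable $(\alpha,1)$-regular problem on $G$ with scalar agents,*
$$A=\tfrac12I,\qquad B=I,\qquad S=0,\qquad Q,R\text{ of range }4,$$
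*for which $A-B\,\Pi_\kappa K$ has spectral radius at least $c_\sigma e^{\sigma^2n/4}-1$. In particular, no ballistic family is safe.*

A bounded-degree family is *uniformly locally amenable* if for every $h>0$ there is $s$ such that every nonempty subgraph $\Gamma$ of a member contains a nonempty set $U$ of at most $s$ nodes with at most $h|U|$ boundary edges in $\Gamma$. This is equivalent to Yu's property A for the disjoint union of the family [12], [13].

**Corollary 1 (Appendix D).** *A bounded-degree family that is not uniformly locally amenable is ballistic, and hence unsafe. This includes every bounded-degree expander family and every family of $d$-regular graphs, $d\ge3$, with unbounded girth.*

### D. Performance of the truncated disturbance response

**Theorem 4 (Appendix E).** *On every graph, every stable $(\alpha,\gamma)$-regular problem satisfies*
$$C(\Pi_\kappa L^{(H)})\le\big(1+ce^{-\beta\kappa}+ce^{-\beta H}\big)\,C(K)\qquad(\kappa,H\ge1).$$

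**Remark 2.** The excess cost of a response is controlled by the Frobenius norm, in which $\Pi_\kappa$ is an orthogonal projection on every graph. Stability of a gain can be lost through a single mode, so it depends on the operator norm. This is why the two controllers behave differently.

When $A$ and $B$ have finite range, agents can recover $w_t=x_{t+1}-Ax_t-Bu_t$ locally. Theorem 4 concerns average cost with an exact model, and makes no claim about robustness.

## IV. Proof Enabler: Decay in Operator Norm

Three lemmas connect the control problem to the graph. They are proved in Appendix B. The first upgrades entrywise decay to approximation by finite-range matrices.

**Lemma 1.** *Every $(\alpha,\gamma)$-regular problem satisfies $|K|_\beta\le c$. If it is stable $(\alpha,\gamma)$-regular, then also $|L^{(H)}|_\beta\le c$ for all $H$, where each agent owns its rows in all $H$ coefficients.*

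The second turns a norm error into a cost bound.

**Lemma 2.** *For an $(\alpha,\gamma)$-regular problem, $I/\alpha\preceq P\preceq cI$. If*
$$\eta:=\alpha\|R+B^\top PB\|\,\|K'-K\|^2\le\tfrac12,$$
*then $\|(A-BK')^t\|\le ce^{-\beta t}$ and $C(K')\le(1+2\eta)C(K)$.*

The third builds an LQR problem from a matrix with a large truncation.

**Lemma 3.** *Let $D\succ0$ and $Y$ be commuting symmetric matrices with $\|Y\|\le\frac14$. Set $A=\frac12I$, $B=I$, $S=0$, and*
$$R=D\big(\tfrac12I-Y\big),\qquad Q=D\big(\tfrac12I+Y\big)\big(\tfrac78I+\tfrac14Y\big).$$
*Then $Q,R\succeq D/5$ and $K=\frac14I+\frac12Y$. The spectral radius of $A-B\,\Pi_\kappa K$ is at least $\frac12\|\Pi_\kappa Y\|-\frac14$.*

## V. Proofs of the Geometric Results

### A. Proof of Theorem 2

Given a linear order on the nodes, let $\mathrm{WR}_s(i)$ be the set of nodes $z$ joined to $i$ by a path of length at most $s$ on which $z$ is the smallest node. It contains $i$. The *$r$-profile* of $i$ on a set $U$ is the list $(\mathrm{dist}(i,y))_{y\in U}$, with values above $r$ replaced by $\infty$. We use two known facts about the graphs in Theorem 2.

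- **(F1)** [9] For each $s$, some order satisfies $|\mathrm{WR}_s(i)|=O_m((s+1)^{m-1})$ for all $i$. For planar graphs the bound is $O((s+1)^3)$.
- **(F2)** [10, Theorems 2 and 3] The number of $r$-profiles on a nonempty set $U$ is $O_m((r+1)^{m^2-1}|U|)$. For planar graphs it is $O((r+1)^4|U|)$.

The sets $\mathrm{WR}_s$ were used to test small distances in [14]. Step 3 below adapts an argument from [10, Claim 16].

*Step 1: It suffices to factor the mask.* For a matrix $E$, let $\mathrm{fac}(E)$ be the infimum of $\max_i\|\phi_i\|\max_j\|\psi_j\|$ over representations $E_{ij}=\langle\phi_i,\psi_j\rangle$. This is the standard factorization norm. Define $\Phi x=(x_i\otimes\phi_i)_i$ and $\Psi x=(x_j\otimes\psi_j)_j$. Then $\Phi^\top(X\otimes I)\Psi$ has blocks $E_{ij}[X]_{ij}$.

Put $r=\kappa-1$, and let $E$ be the indicator of $\mathrm{dist}(i,j)\le r$. It follows that
$$\|\Pi_\kappa X\|\le\mathrm{fac}(E)\,\|X\|.\tag{4}$$
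Choose an order with $|\mathrm{WR}_{2r}(i)|\le q$ for all $i$, as in (F1). Let $p$ be the bound in (F2) for sets of size at most $q$.

*Step 2: Assign each close pair to one node.* Define
$$I(i,j)=\{y:\mathrm{dist}(i,y)+\mathrm{dist}(y,j)\le r\}.$$
This set is nonempty exactly when $E_{ij}=1$. Let $E^z$ be the indicator of the pairs with $\min I(i,j)=z$. Then $E=\sum_zE^z$.

Suppose $z=\min I(i,j)$. By the triangle inequality, every node on a shortest path from $i$ to $z$ lies in $I(i,j)$. Hence $z\in\mathrm{WR}_r(i)$, and likewise $z\in\mathrm{WR}_r(j)$. So $E^z$ is supported on $V_z\times V_z$, where $V_z=\{i:z\in\mathrm{WR}_r(i)\}$. Each node belongs to at most $q$ of the sets $V_z$.

*Step 3: Each $E^z$ has few distinct rows.* Let $U_z=\mathrm{WR}_{2r}(z)$. We claim that, for $i,j\in V_z$,
$$E^z_{ij}=1\iff z=\min\big(I(i,j)\cap U_z\big).$$
The forward implication holds because $z\in U_z$.

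For the converse, let $y=\min I(i,j)$, so $y\le z$. By Step 2, $y\in\mathrm{WR}_r(i)$, and by assumption $z\in\mathrm{WR}_r(i)$. Joining the two witnessing paths gives a walk from $z$ to $y$ of length at most $2r$ whose smallest node is $y$. Thus $y\in U_z$, which forces $y=z$.

The set $I(i,j)\cap U_z$ depends on $i$ only through its $r$-profile on $U_z$. Therefore $E^z$ has at most $p$ distinct rows indexed by $V_z$.

*Step 4: Combine the factorizations.* For $i\in V_z$, let $\phi_i^z\in\mathbb R^p$ be the coordinate vector that names its row of $E^z$. For $j\in V_z$, let $\psi_j^z\in\{0,1\}^p$ list the entries of the distinct rows in column $j$. Set both vectors to zero outside $V_z$. Then $E^z_{ij}=\langle\phi^z_i,\psi^z_j\rangle$.

Concatenating over $z$ gives a factorization of $E$ with $\|\phi_i\|^2\le q$ and $\|\psi_j\|^2\le qp$. Hence $\mathrm{fac}(E)\le q\sqrt p$.

In general, $q=O_m(\kappa^{m-1})$ and $p=O_m(\kappa^{m^2+m-2})$. For planar graphs, $q=O(\kappa^3)$ and $p=O(\kappa^7)$. With (4), these give the stated bounds. They imply $\lambda=0$, so Theorem 1 applies. ∎

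### B. Proof of Theorem 3

*Step 1: Express escape as a truncation error.* Let $\pi$ be the law of $i_0$, and put $v_i=\sqrt{\pi_i}$. Define $W_{ij}=\Pr(i_0=i,i_1=j)/(v_iv_j)$ on the support of $\pi$, and $W_{ij}=0$ elsewhere. Then $W$ is symmetric, has range $1$, and satisfies $\|W\|\le1$. Moreover,
$$v_i(W^t)_{ij}v_j=\Pr(i_0=i,\ i_t=j).$$
For continuous $f:[-1,1]\to\mathbb C$, set
$$\nu(f)=v^\top\big(f(W)-\Pi_\kappa f(W)\big)v.$$
This bounded linear functional vanishes on polynomials of degree less than $\kappa$. By (3), $\nu(x^n)\ge\sigma$.

*Step 2: Find a bounded polynomial with a large error.* As in [11], write $x^n=\sum_{k=0}^np_kT_k(x)$. Here $T_k$ is the Chebyshev polynomial, and $p_k$ is the probability that simple random walk on $\mathbb Z$ is at distance $k$ after $n$ steps. Hoeffding's inequality gives $\sum_{k\ge\kappa}p_k\le2e^{-\sigma^2n/2}$. Hence some $k\le n$ satisfies
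$$\nu(T_k)\ge\tfrac\sigma2e^{\sigma^2n/2}.$$

*Step 3: Pass to a rational function of bounded degree.* Let $\varrho=e^{-\sigma^2/4}$. For complex $\zeta$ with $|\zeta|=\varrho$, put
$$f_\zeta(x)=\sum_{l\ge0}\zeta^lT_l(x)=\frac{1-\zeta x}{1-2\zeta x+\zeta^2}.$$
The series converges uniformly on $[-1,1]$, and $|f_\zeta|\le1/(1-\varrho)$. Cauchy's estimate for $\sum_l\zeta^l\nu(T_l)$ gives such a $\zeta$ with
$$|\nu(f_\zeta)|\ge\varrho^k\nu(T_k)\ge\tfrac\sigma2e^{\sigma^2n/4}.$$
Let $f$ be the real or imaginary part of $\frac{1-\varrho}4f_\zeta$, whichever has larger $|\nu|$. Then
$$|f|\le\tfrac14,\qquad|\nu(f)|\ge\tfrac{\sigma(1-\varrho)}{16}e^{\sigma^2n/4}.$$
Let $\chi(x)=|1-2\zeta x+\zeta^2|^2$ for real $x$. Both $\chi$ and $\chi f$ are real polynomials of degree at most $2$. Since $\chi(\cos\varphi)=|1-\zeta e^{\mathrm i\varphi}|^2|1-\zeta e^{-\mathrm i\varphi}|^2$, we have $(1-\varrho)^4\le\chi\le16$ on $[-1,1]$.

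*Step 4: Build the problem.* Apply Lemma 3 with $Y=f(W)$ and $D=\chi(W)^2$. Then $Q$ and $R$ are polynomials in $W$ of degree at most $4$, with spectra in $[(1-\varrho)^8/5,\,256]$. The problem is therefore stable $(\alpha,1)$-regular, with $\alpha$ depending only on $\sigma$.

Finally, $\|\Pi_\kappa Y\|\ge|\nu(f)|-\frac14$. By Lemma 3, the spectral radius is at least $\frac12|\nu(f)|-\frac38$. ∎

## VI. Examples

### A. A toy example

The failure does not require a specially designed cost. The toy example of [1] has $A=aI$, $Q=R=I$ and $S=0$, with $B$ equal to the identity plus a shift. We replace the shift by the adjacency matrix $\mathcal A$ of a vertex-transitive $d$-regular graph, so that $B=I+\mathcal A$.

**Proposition 2.** *Suppose $d\ge3$, $0<a<1$, and*
$$\frac1{d^2}+\frac{(1-a)^2}{(d-2)^2}<1.\tag{5}$$
*Then, for infinitely many $\kappa$, the gain $\Pi_\kappa K$ is destabilizing on every such graph of sufficiently large girth (depending on $\kappa$).*

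The value $a=e^{-0.1}$ used in [1] satisfies (5) for every $d\ge3$.

*Proof.* We have $K=k(\mathcal A)$, where $k(\mu)$ is the scalar optimal gain for $b=1+\mu$. It is continuous in $\mu$. The closed-loop pole $z=a-bk$ solves $a(z+1/z)=1+a^2+b^2$, which gives
$$(1-a^2+b^2+2abk)^2=\big((1-a)^2+b^2\big)\big((1+a)^2+b^2\big).\tag{6}$$

On the infinite $d$-regular tree, let $k_n$ be the entry of $k(\mathcal A)$ at distance $n$. The indicator of distance $n$ equals $F_n(\mathcal A)$, where
$$\sum_{n\ge0}F_n(\mu)s^n=\frac{1-s^2}{1-\mu s+(d-1)s^2}.$$
Thus $k=\sum_nk_nF_n$ in $L^2$ of the spectral measure of the tree, whose support is $[-2\sqrt{d-1},2\sqrt{d-1}]$.

Suppose $k_n=O((d-1)^{-n})$. The series then converges locally uniformly wherever both roots of $y^2-\mu y+d-1$ have modulus below $d-1$. This region is the interior of the ellipse with real semi-axis $d$ and imaginary semi-axis $d-2$. The sum is holomorphic there and agrees with $k$ on the support, so it satisfies (6) throughout. By (5), the region contains $\mu=-1+\mathrm i(1-a)$. The right side of (6) has a simple zero at this point, which is impossible for a square.

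Hence the sums $s_\kappa=k_0+\sum_{1\le n<\kappa}k_nd(d-1)^{n-1}$ are unbounded. Now fix $\kappa$ and let the girth grow. Uniform polynomial approximation of $k$ on $[-d,d]$ shows that the entries of $K$ at distance $n<\kappa$ tend to $k_n$. By vertex-transitivity, $\mathbf 1$ is an eigenvector of $A-B\,\Pi_\kappa K$. Its eigenvalue tends to $a-(1+d)s_\kappa$, which has modulus above $1$ for infinitely many $\kappa$. ∎

### B. Deleting links can destroy safety

**Proposition 3.** *The family of Cartesian products of a tree and a path is safe. The family of their connected subgraphs is not.*

*Proof.* In a product, the mask of $\Pi_\kappa$ is
$$\sum_{l<\kappa}\mathbb 1[\mathrm{dist}_1=l]\otimes\mathbb 1[\mathrm{dist}_2<\kappa-l].$$
The norm $\mathrm{fac}$ is submultiplicative under tensor products. By the proof of Theorem 2, it is polynomial in $\kappa$ on every factor above. So $\lambda=0$ by (4).

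For the second claim, join two complete binary trees of depth $n$ at their roots. Label the leaves on each side by the subsets of $\{1,\dots,n\}$. Take the product with a path of $n$ layers, and keep edges between layers only at leaves. In layer $l$, delete the tree edge at leaf $a$ whenever $l\notin a$. Discard all copies of the two leaves labelled $\emptyset$.

The resulting graph is connected and has diameter at most $7n$. A path of length less than $3n$ from left leaf $a$ in layer $1$ to right leaf $b$ in layer $n$ must cross the tree within a single layer. Such a path exists exactly when $a\cap b\ne\emptyset$.

Let $M=\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]^{\otimes n}$ be the set-disjointness matrix. Its singular values sum to $5^{n/2}$. For the orthogonal matrix $X=\operatorname{sign}(M)$, defined spectrally, we get $\mathbf 1^\top(M\circ X)\mathbf 1=5^{n/2}$. Hence
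$$\|X-M\circ X\|\ge(\sqrt5/2)^n-1.$$
The row and column of $X-M\circ X$ indexed by $\emptyset$ vanish. Placing the remaining entries of $X$ on the leaf pairs above gives $\Lambda(3n,7n)\ge(\sqrt5/2)^n-1$. Thus $\lambda>0$. ∎

Consequently, no condition that is inherited by subgraphs can be equivalent to safety. This rules out growth bounds, minor exclusion and property A.

## VII. Conclusions and Future Directions

The optimal gain and the optimal disturbance response decay alike but tolerate truncation differently. For stable regular problems, the response can be truncated on any graph. The gain can be truncated for all regular problems exactly when the truncation exponent vanishes. This holds for minor-free families and fails for ballistic ones.

Two questions remain open. The general necessity proof in Theorem 1 uses costs of unbounded range, and we do not know whether bounded range always suffices, as it does in Theorem 3. We also do not know which unsafe families can be repaired by smooth, plant-independent weights in place of the sharp cutoff.

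## References

[1] R. Zhang, W. Li and N. Li, "On the optimal control of network LQR with spatially-exponential decaying structure," arXiv:2209.14376.

[2] B. Bamieh, F. Paganini and M. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Automat. Control* 47, 2002.

[3] N. Motee and Q. Sun, "Sparsity and spatial localization measures for spatially distributed systems," arXiv:1402.4148.

[4] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.* 61, 2023; arXiv:2204.05551.

[5] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699.

[6] M. Bożejko and M. Picardello, "Weakly amenable groups and amalgamated products," *Proc. Amer. Math. Soc.* 117, 1993.

[7] N. Ozawa, "Weak amenability of hyperbolic groups," *Groups Geom. Dyn.* 2, 2008.

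[8] J. Roe and R. Willett, "Ghostbusting and property A," *J. Funct. Anal.* 266, 2014.

[9] J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich and S. Siebertz, "On the generalised colouring numbers of graphs that exclude a fixed minor," *European J. Combin.* 66, 2017.

[10] G. Joret and C. Rambaud, "Neighborhood complexity of planar graphs," *Combinatorica* 44, 2024; arXiv:2302.12633.

[11] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.* 109, 1985.

[12] J. Brodzki, G. Niblo, J. Špakula, R. Willett and N. Wright, "Uniform local amenability," *J. Noncommut. Geom.* 7, 2013.

[13] G. Elek, "Uniform local amenability implies Property A," arXiv:1912.00806.

[14] L. Esperet, N. Harms and A. Kupavskii, "Sketching distances in monotone graph classes," arXiv:2202.09253.

[15] S. Jaffard, "Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications," *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7, 1990.

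## Appendix

### A. Proof of Proposition 1

The matrix $Z$ has the simple eigenvalue $\theta\le3/2$, and its other eigenvalues lie in $[0,1-g/2]$. Hence $0\preceq A\preceq(1-g^2/4)I$, $\|B\|\le1$, and $\frac14I\preceq Q\preceq\frac54I$. All matrices have range $2$, which proves regularity.

An eigenvalue $z$ of $Z$ gives a scalar problem with $a=2z-z^2$, $b=1-z$ and $q=1+z-z^2$. Its stabilizing Riccati solution $p$, gain $k$ and closed-loop pole $\zeta$ are characterized by
$$\zeta=a-bk,\qquad k=bp\zeta,\qquad p(1-\zeta^2)=q+k^2,\qquad|\zeta|<1.$$
Substitution verifies that
$$(p,k,\zeta)=\Big(\frac1{1-z},\,z,\,z\Big)\ \text{ for }z<1,\qquad(p,k,\zeta)=\Big(\frac q{z-1},\,-\frac qz,\,\frac1z\Big)\ \text{ for }z=\theta.$$
Since $-q/z=z-1-1/z$, the formula for $K$ follows.

For $\kappa\ge2$, we have $A-B\,\Pi_\kappa K=Z+E$ with $E=(1+\theta^{-1})B\,\Pi_\kappa J$. The row and column sums of $\Pi_\kappa J$ are at most $g/4$, so $\|E\|<g/2$.

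Because $Z$ is symmetric, the spectrum of $Z+tE$ stays within $\|E\|$ of that of $Z$ for $0\le t\le1$. The eigenvalue $\theta$ is at distance at least $g$ from the others. By continuity, $Z+E$ has an eigenvalue within $\|E\|$ of $\theta$, and its modulus exceeds $1$. ∎

### B. Proofs of Lemmas 1–3

The norm $|\cdot|_\gamma$ also makes sense when each agent owns a Hilbert space. For a fixed graph it is equivalent to the operator norm, and hence complete. We first record a version of the classical inversion argument for localized matrices [15].

**Lemma 4.** *If $X=X^\top\succeq I/\alpha$ and $|X|_\gamma\le\alpha$, then $|X^{-1}|_\beta\le2\alpha$ for some $\beta=\beta(\alpha,\gamma)\in(0,\gamma]$.*

*Proof.* Put $\delta=\alpha^{-2}$ and $Y=I-X/\alpha$. Then $\|Y\|\le1-\delta$ and $|Y|_\gamma\le2$. Choose a decomposition with $\sum_re^{\gamma r}\|Y_r\|\le3$, and an integer $s$ with $3e^{-\gamma s/2}\le\delta/8$.

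For $\beta\le\gamma/2$, the tail $Y'=\sum_{r>s}Y_r$ satisfies $|Y'|_\beta\le\delta/8$. The remainder $Y-Y'$ has range $s$ and norm at most $1-7\delta/8$. If also $e^{\beta s}\le1+\delta/4$, then $|Y|_\beta\le1-\delta/2$. Now sum $X^{-1}=\alpha^{-1}\sum_{k\ge0}Y^k$. ∎

**Proof of Lemma 1.** Let $H=\infty$, or let $H$ be finite in the stable case. Consider square-summable trajectories $y=((x_t)_{t\ge0},(u_t)_{0\le t<H})$, with $u_t=0$ for $t\ge H$. Each agent owns its coordinates at all times. Write the sum of stage costs as $y^\top\boldsymbol\Omega y$, and define
$$(Fy)_0=x_0,\qquad(Fy)_{t+1}=x_{t+1}-Ax_t-Bu_t,\qquad\iota\xi=(\xi,0,0,\dots).$$
Tensoring with a contraction in the time variable does not increase $|\cdot|_\gamma$. Therefore $|\boldsymbol\Omega|_\gamma\le4\alpha$, $|F|_\gamma\le3\alpha$ and $|\iota|_\gamma=1$. Also $\boldsymbol\Omega\succeq I/\alpha$.

Given a square-summable sequence $e$, set $x_0=e_0$, $u_t=-K_0x_t$ and $x_{t+1}=(A-BK_0)x_t+e_{t+1}$, using $K_0=0$ when $H$ is finite. Then $Fy=e$, and Young's inequality gives $\|y\|\le2\alpha^2\|e\|$. Hence $FF^\top\succeq I/(4\alpha^4)$ and $F\boldsymbol\Omega^{-1}F^\top\succeq I/(16\alpha^5)$.

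The minimizer of $y^\top\boldsymbol\Omega y$ subject to $Fy=\iota\xi$ is
$$y=\boldsymbol\Omega^{-1}F^\top\big(F\boldsymbol\Omega^{-1}F^\top\big)^{-1}\iota\xi.\tag{7}$$
By two applications of Lemma 4 and submultiplicativity, the operator in (7) has $|\cdot|_\beta\le c$, uniformly in $H$.

For $H=\infty$, the minimizer has $u_t=-K(A-BK)^t\xi$. Taking $t=0$ bounds $|K|_\beta$.

For stable $A$, the average cost of a response $L$ equals the sum of $y^\top\boldsymbol\Omega y$ over the trajectories with $x_0=\xi$ and $u_t=L_{t+1}\xi$, where $\xi$ runs over the coordinate vectors. The minimization therefore separates by columns. So the input part of (7) is $L^{(H)}\xi$, which bounds $|L^{(H)}|_\beta$. ∎

**Proof of Lemma 2.** The first stage cost gives $P\succeq I/\alpha$, and comparison with $K_0$ gives $P\preceq cI$. Put $A'=A-BK'$ and $\Omega'=[I;-K']^\top\Omega\,[I;-K']\succeq I/\alpha$. Completing the square in the Riccati equation yields
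$$P-A'^\top PA'=\Omega'-(K'-K)^\top(R+B^\top PB)(K'-K)\succeq(1-\eta)\Omega'.$$
Thus $A'^\top PA'\preceq\big(1-\frac1{2\alpha\|P\|}\big)P$, which gives the decay bound. Summing along trajectories gives $C(K')\le\operatorname{tr}P/(1-\eta)\le(1+2\eta)C(K)$. ∎

**Proof of Lemma 3.** The lower bounds on $Q$ and $R$ follow from $\frac14\cdot\frac{13}{16}>\frac15$. Take $P=D(\frac12I+Y)$, so that $R+P=D$. The Riccati equation reads $P=Q+\frac14P(\frac12I-Y)$, and it holds by the choice of $Q$.

The corresponding gain is $\frac12D^{-1}P=\frac14I+\frac12Y$. Its closed loop has norm at most $\frac38$, so $P$ is the stabilizing solution. Finally, $A-B\,\Pi_\kappa K=\frac14I-\frac12\Pi_\kappa Y$ is symmetric, so its spectral radius equals its norm. ∎

### C. Proof of Theorem 1

First, $\|\Pi_\kappa X\|\le\Lambda(\kappa,r)\|X\|$ also holds for block matrices of range $r$. To see this, take unit vectors $u,v$ and write $u_i=a_i\hat u_i$ and $v_j=b_j\hat v_j$, where $a_i=\|u_i\|$, $b_j=\|v_j\|$ and $\|\hat u_i\|,\|\hat v_j\|\le1$. The scalar matrix $X'_{ij}=\hat u_i^\top[X]_{ij}\hat v_j$ has range $r$ and norm at most $\|X\|$. Moreover, $u^\top(\Pi_\kappa X)v=a^\top(\Pi_\kappa X')b$.

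Suppose $\lambda(\mathcal G)=0$. By Lemma 1, after halving $\beta$, we can write $K=\sum_rX_r$ with $X_r$ of range $r$ and $\sum_re^{2\beta r}\|X_r\|\le c$. Choose $\kappa_0$ so that $\Lambda(\kappa,r)\le e^{\beta r}$ whenever $r\ge\kappa\ge\kappa_0$. Then
$$\|K-\Pi_\kappa K\|\le\sum_{r\ge\kappa}(1+e^{\beta r})\|X_r\|\le2ce^{-\beta\kappa}.$$
After increasing $\kappa_0$, Lemma 2 gives stability and (2).

Suppose $\lambda(\mathcal G)>0$. Then there is $\epsilon>0$ such that, for arbitrarily large $\kappa$, some $r\ge\kappa$ and some matrix $X$ of range $r$ on a graph in $\mathcal G$ satisfy $\|X\|\le1$ and $\|\Pi_\kappa X\|\ge e^{2\epsilon r}$. Give each agent one coordinate in each of two copies of $\mathbb R^N$, and put
$$Y=\frac{e^{-\epsilon r}}4\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}.$$
Then $|Y|_\epsilon\le\frac14$. Lemma 3 with $D=I$ produces a stable $(5,\epsilon)$-regular problem. Its truncated closed loop has spectral radius at least $e^{\epsilon r}/8-\frac14$, which exceeds $1$ for large $\kappa$. So $\mathcal G$ is not safe. ∎

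### D. Proof of Corollary 1

Let $\Delta\ge2$ bound the degrees. By hypothesis there is $h>0$ with the following property. For every $n$, some $G\in\mathcal G$ has a subgraph $\Gamma$ in which every set $U$ of at most $\Delta^{n+1}$ nodes has at least $h|U|$ boundary edges.

Let $\mathcal L$ be the Laplacian of $\Gamma$. The transition matrix $W=I-\mathcal L/(2\Delta)$ is positive semidefinite and reversible for the uniform law on $\Gamma$. If $f$ is supported on at most $\Delta^{n+1}$ nodes, then integrating over the level sets of $f^2$ and applying Cauchy–Schwarz gives Cheeger's estimate
$$h\|f\|^2\le\sum_{\{i,j\}\in E(\Gamma)}|f_i^2-f_j^2|\le(f^\top\mathcal Lf)^{1/2}(2\Delta)^{1/2}\|f\|.$$
So the principal submatrix of $W$ on any ball of radius $n$ has norm at most $\vartheta=1-h^2/(4\Delta^2)<1$. Hence $(W^n)_{ij}\le\vartheta^n$ for all $i,j$.

With distance measured in $G$, it follows that
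$$\Pr\big(\mathrm{dist}(i_0,i_n)<\sigma n\big)\le\Delta^{\sigma n+1}\vartheta^n.$$
Choose $\sigma\in(0,\frac12)$ with $\Delta^\sigma\vartheta<1$. Then (3) holds for all large $n$.

Expander families satisfy the hypothesis by definition. In a $d$-regular graph, a set $U$ with fewer nodes than the girth induces a forest, and so has at least $(d-2)|U|$ boundary edges. ∎

### E. Proof of Theorem 4

Let $n_x$ be the state dimension. The minimizer (7) is $\boldsymbol\Omega$-orthogonal to $\ker F$. Every $(\delta x,\delta u)\in\ker F$ satisfies $\|\delta x\|\le\alpha^2\|\delta u\|$. Summing over coordinate vectors $\xi$ gives, for every square-summable response $L$ of horizon $H\le\infty$,
$$C(L)-C(L^{(H)})\le c\,\|L-L^{(H)}\|_F^2.\tag{8}$$

By Lemma 1, some $L'$ of range $\kappa-1$ satisfies $\|L^{(H)}-L'\|\le ce^{-\beta\kappa}$. Truncation gives the best approximation of that range in Frobenius norm, so
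$$\|L^{(H)}-\Pi_\kappa L^{(H)}\|_F^2\le\|L^{(H)}-L'\|_F^2\le c\,n_xe^{-2\beta\kappa}.$$
By (8), $C(\Pi_\kappa L^{(H)})-C(L^{(H)})\le c\,n_xe^{-2\beta\kappa}$.

Next, $L^{(\infty)}_{t+1}=-K(A-BK)^t$ and $C(L^{(\infty)})=C(K)$. The first $H$ coefficients of $L^{(\infty)}$ form a response that costs at least $C(L^{(H)})$. Applying (8) to it at infinite horizon, and Lemma 2 with $K'=K$, gives
$$C(L^{(H)})-C(K)\le c\,n_x\sum_{t\ge H}\|K(A-BK)^t\|^2\le c\,n_xe^{-2\beta H}.$$
Adding the two bounds and using $C(K)=\operatorname{tr}P\ge n_x/\alpha$ completes the proof. ∎
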